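\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\cL{\mathcal{L}}

\title[Identification from quantized trajectories]{Optimal rates for identifying interval exchanges from quantized trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately an interval exchange transformation can be identified from one quantized trajectory whose labels are corrupted by independent noise. For almost every exchange, a single threshold identifies the length parameters up to a finite set. For three or more intervals, the minimum Hamming risk estimate has error $n^{-(1-\kappa)+o(1)}$, and no estimate does better, even without noise. Here $\kappa$ is the largest H\"older exponent of an invariant finitely additive measure that vanishes on every cell of the quantizer. We show that $\kappa$ is zero or a Lyapunov exponent of the Kontsevich--Zorich cocycle, and that each generic threshold removes one exponent from the spectrum. Thus in genus $g \geq 2$ the rate $n^{-1+o(1)}$ requires exactly $g-1$ thresholds. For circle rotations the optimal rate is $n^{-2}$, and we obtain the limit law of the estimate in terms of a random affine lattice.
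\end{abstract}

\maketitle

\section{Introduction}

A deterministic system is often seen only through a coarse and unreliable sensor. McGoff and Nobel \cite{MN} studied the identification of a transformation from the noisy labels of one of its trajectories. They proved that, for families of zero entropy, minimum Hamming risk estimates converge to an identifiability class that does not depend on the noise, and they computed this class for circle rotations. They left open the problems of finding rates of convergence and limit distributions. Their analysis passes to joinings, which do not register events of frequency zero, and it therefore gives no information on either problem.

In this paper we solve the rate problem for typical interval exchange transformations, and the limit distribution problem for rotations. Interval exchanges are a basic class of zero entropy systems. They include rotations, and they arise as return maps of area preserving surface flows and of billiards in rational polygons.

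Our first result concerns identifiability. However many intervals are exchanged, the record of whether the orbit lies to the left or right of a single threshold determines all the lengths, up to finitely many possibilities. Moreover, although a fixed fraction of the observed labels is wrong, the fitted trajectory corrects all but a bounded number of them.

Our second and principal result is a formula for the optimal rate. The obstruction to fast estimation is an invariant, finitely additive signed measure that the quantizer cannot see, and the H\"older regularity of this measure determines the rate. The possible regularities are the Lyapunov exponents of the Kontsevich--Zorich cocycle. As a consequence, the rate does not depend on the noise level but does depend on the position of the thresholds. For the exchange that reverses four intervals, the partition into two halves used in \cite{MN} gives the rate $n^{-2/3}$, while almost every other threshold gives $n^{-1}$. For any fixed number of thresholds there are families whose optimal rate is slower than any prescribed power of $n$.

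Our third result treats the rotation example of \cite{MN}. The error is of order $n^{-2}$, and its limit law is that of the minimizer of a sum of random signs indexed by a random lattice.

These results are stated in the next two sections.

\section{Identification from quantized trajectories} \label{Sect:Model}

Fix $d \geq 2$ and a permutation $\sigma$ of $\{1,\dots,d\}$. We assume that $\sigma$ is irreducible, so that it preserves no set $\{1,\dots,a\}$ with $a<d$, and that $\sigma(a+1) \neq \sigma(a)+1$ for all $a<d$. Let $\Delta$ be the closed simplex of probability vectors in $\R^d$. Given $\theta \in \Delta$, cut $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_d$ of lengths $\theta_1,\dots,\theta_d$. The interval exchange $R_\theta$ moves $I_a$ to place $\sigma(a)$:
\[
R_\theta x = x + (\Omega\theta)_a \ \text{ for } x \in I_a, \qquad
(\Omega\theta)_a = \sum_{\sigma(a')<\sigma(a)} \theta_{a'} - \sum_{a'<a} \theta_{a'} .
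\]
The matrix $\Omega$ is antisymmetric. Its rank is $2g$, where $g \geq 1$ is the \emph{genus}. We call $a$ the \emph{letter} of $x \in I_a$, and we call the $d-1$ interior endpoints of the intervals $I_a$ the \emph{break points}.

A quantizer is given by known thresholds $0<b_1<\dots<b_k<1$, with $k \geq 1$, which cut $[0,1)$ into $k+1$ \emph{cells}. The \emph{label} of $x$ is $\pi(x) = \#\{i : b_i \leq x\}$. Letters are not observed. The observations are
\begin{equation} \label{Eqn:Model}
Y_j = \pi(R_\theta^j U) \oplus \varepsilon_j, \qquad 0 \leq j < n,
\end{equation}
where $\oplus$ is addition modulo $k+1$ and $U$ is uniform on $[0,1)$. For almost every $\theta$ the uniform law is the only invariant one \cite{Masur,Veech82}. The $\varepsilon_j$ are i.i.d., independent of $U$, and satisfy $\P(\varepsilon_0 = 0) > \P(\varepsilon_0 = i)$ for $i \neq 0$. When $k=1$ this is the model of \cite{MN}, with any flip probability $p<1/2$. \emph{These assumptions are in force throughout the paper.}

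Let $\Theta \subseteq \Delta$ be a compact set containing $\theta$. The risk of a pair $(\theta',u) \in \Theta \times [0,1)$ is the number of $j<n$ with $\pi(R_{\theta'}^j u) \neq Y_j$. The estimate $\hat\theta_n$ is the first coordinate of any measurable minimizer of the risk. It makes no use of the noise distribution.

Let $\cL_\ell(\theta)$ be the set of label words of length $\ell$ produced by orbits of $R_\theta$.

\begin{defn}
The class $[\theta]$ consists of those $\theta^* \in \Delta$ such that, for every $\ell$, there are parameters $\theta'$ arbitrarily close to $\theta^*$ with $\cL_\ell(\theta') \supseteq \cL_\ell(\theta)$. A compact set $\Theta$ of positive measure is \emph{identifiable} if $[\theta] \cap \Theta = \{\theta\}$ for almost every $\theta \in \Theta$.
\end{defn}

When $R_\theta$ is minimal, $[\theta]$ is the identifiability class $\Theta_1$ of \cite{MN} for the family indexed by $\Delta$. It need not be a singleton, as rotations by $\alpha$ and $-\alpha$ show.

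\begin{thm}[Identifiability] \label{Thm:Ident}
For every quantizer and almost every $\theta \in \Delta$ the following hold.
\begin{enumerate}
\item There are an integer $\ell_0$, a neighborhood $V$ of $\theta$, and a single function that, for all $\theta' \in V$ and all $x$, returns the letter of $x$ from the labels of $R_{\theta'}^j x$, $|j| \leq \ell_0$.
\item The class $[\theta]$ is finite.
\item Every sufficiently small closed ball about $\theta$ is identifiable.
\end{enumerate}
\end{thm}

In what follows, the statement that $\theta$ is \emph{random} means that it has a density on $\Theta$ and is independent of $U$ and the noise. Call $(\theta',u)$ a \emph{good fit} if its risk is at most that of $(\theta,U)$. Let $H_n$ be the maximum, over good fits, of the number of $j<n$ with $\pi(R_{\theta'}^j u) \neq \pi(R_\theta^j U)$.

\begin{thm}[Error correction] \label{Thm:Errors}
If $\Theta$ is identifiable and $\theta$ is random, then $H_n$ is bounded in probability.
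\end{thm}

\section{Rates of convergence} \label{Sect:Rates}

We describe finitely additive measures through their distribution functions.

\begin{defn}
A \emph{charge} for $R_\theta$ is a continuous function $\Phi : [0,1] \to \R$ with $\Phi(0)=0$ that is invariant in the following sense. If $[x,y)$ is assigned the mass $\Phi(y)-\Phi(x)$, then every subinterval of every $I_a$ has the same mass as its image. The charge is \emph{invisible} if every cell of the quantizer has mass zero. Its \emph{exponent} is $\liminf_{\delta \to 0} \log \omega_\Phi(\delta)/\log \delta$, where $\omega_\Phi$ is its modulus of continuity. Let $\kappa(\theta)$ be the largest exponent of a non-zero invisible charge, and let $\kappa(\theta)=0$ if there is no such charge.
\end{defn}

Let $1 = \chi_1 > \chi_2 > \dots > \chi_g > 0$ be the positive Lyapunov exponents of the Kontsevich--Zorich cocycle associated with $\sigma$ (see Section \ref{Sect:Flow}). Put $\chi_i^+ = \chi_i$ for $i \leq g$ and $\chi_i^+=0$ for $i>g$. For almost every $\theta$, the H\"older charges form a space of dimension $g$, and their exponents are $\chi_1,\dots,\chi_g$ (Lemma \ref{Lemma:Charges}). The following theorem is our principal result. Here and below $|\cdot|$ is the $\ell^1$ norm.

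\begin{thm}[Optimal rate] \label{Thm:Rate}
Let $d \geq 3$ and let $\Theta$ be identifiable.
\begin{enumerate}
\item For almost every $\theta \in \Theta$, with probability one,
\[
|\hat\theta_n - \theta| \leq n^{-(1-\kappa(\theta))+o(1)} .
\]
\item Let $\theta$ be random, and let $\tilde\theta_n$ be any estimates, which may also use the noise-free labels and letters of $U,\dots,R_\theta^{n-1}U$. For every $\epsilon>0$,
\[
\P\bigl( |\tilde\theta_n - \theta| \leq n^{-(1-\kappa(\theta))-\epsilon} \bigr) \to 0 .
\]
\end{enumerate}
\end{thm}

When $\kappa>0$ the factor $n^{o(1)}$ can be identified. In this case there is, up to sign, a unique invisible charge $\Phi_*$ with exponent $\kappa$ and supremum norm one. Let $v_* \in \R^d$ be the vector of masses that it gives to $I_1,\dots,I_d$, and define
\[
r_n(\theta) = \frac{1}{n\,\omega_{\Phi_*}(1/n)} .
\]

\begin{thm}[Exact order of the error] \label{Thm:Order}
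Let $\Theta$ be identifiable and let $\theta$ be random, with $\kappa(\theta)>0$ almost surely. Then $|\hat\theta_n-\theta|/r_n$ is bounded in probability, and so is $r_n/|\tilde\theta_n-\theta|$ for any estimates $\tilde\theta_n$ as in Theorem \ref{Thm:Rate}. The angle between $\hat\theta_n-\theta$ and the line $\R v_*$ tends to zero in probability.
\end{thm}

Thus, up to a constant factor, Hamming risk minimization from noisy labels is as accurate as any procedure with access to clean data. It remains to compute $\kappa$.

\begin{thm}[Each threshold removes one exponent] \label{Thm:Kappa}
For almost every $\theta$ the following hold.
\begin{enumerate}
\item For every choice of $k$ thresholds, $\chi_{k+2}^+ \leq \kappa(\theta) \leq \chi_2^+$.
\item For almost every choice of $k$ thresholds, $\kappa(\theta) = \chi_{k+2}^+$.
\item If $\sigma(a)=d+1-a$, $k=1$ and $b_1=1/2$, then $\kappa(\theta)=\chi_2^+$.
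\end{enumerate}
\end{thm}

By Fubini's theorem, almost every quantizer with $k$ thresholds therefore attains the best possible exponent, $1-\chi_{k+2}^+$, for almost every $\theta$. This exponent equals one exactly when $k \geq g-1$.

\begin{example}
Let $\sigma(a)=d+1-a$. For $d=4$ and $d=5$ the genus is two, and $\chi_2$ equals $1/3$ and $1/2$, respectively \cite{Bainbridge}. Up to factors $n^{o(1)}$, the optimal rates for the threshold $1/2$ are $n^{-2/3}$ and $n^{-1/2}$. For almost every other threshold both rates are $n^{-1}$. As $d \to \infty$, each fixed exponent $\chi_i$ tends to one \cite{EKMZ}. Hence, given $k$ and $\epsilon>0$, no quantizer with $k$ thresholds permits the rate $n^{-\epsilon}$ once $d$ is large.
\end{example}

\begin{rmk}
If the letters are observed without noise, their frequencies estimate $\theta$ at the rate $n^{-(1-\chi_2)+o(1)}$ in genus $g \geq 2$, by a theorem of Zorich \cite{Zorich97}. The proof of Theorem \ref{Thm:Rate}(2), applied with no thresholds, shows that this cannot be improved. One noisy bit from a generic known threshold thus gives a strictly better exponent than the entire clean sequence of letters.
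\end{rmk}

\subsection{Circle rotations}

The case $d=2$ is the family $R_\alpha x = x+\alpha \bmod 1$. As in \cite{MN}, we take $\alpha \in [0,1/2]$, the single threshold $1/2$, and flip probability $p<1/2$.

Let $\Lambda \subset \R^2$ be a random affine lattice of covolume one, distributed according to Haar measure. Give its points independent signs $\xi_w$, equal to $-1$ with probability $p$ and to $1$ otherwise. Say that $(y,z) \in \R^2$ \emph{catches} the point $w=(w_1,w_2)$ if $0 \leq w_1<1$ and exactly one of the inequalities $w_2 \leq 0$ and $w_2 \leq y+zw_1$ holds. Define
\[
G(y,z) = \sum_{w \in \Lambda \text{ caught by } (y,z)} \xi_w .
\]

\begin{thm}[Limit law for rotations] \label{Thm:Rotation}
Almost surely $G$ attains its minimum on a non-empty bounded set. Let $Z$ be the closure of the projection of this set to the second coordinate. If $\alpha$ is random, then the closure of
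\[
\bigl\{ 2n^2(\alpha'-\alpha) : (\alpha',u) \text{ minimizes the risk for some } u \bigr\}
\]
converges in distribution to $Z$ in the Hausdorff metric. Moreover, for any estimates $\tilde\alpha_n$, the sequence $n^{-2}/|\tilde\alpha_n-\alpha|$ is bounded in probability.
\end{thm}

For instance, if $\hat\alpha_n$ is the infimum of the minimizing angles, then $2n^2(\hat\alpha_n-\alpha)$ converges in distribution to $\min Z$. We do not obtain a limit law for $d \geq 3$, and we do not classify the exceptional thresholds in Theorem \ref{Thm:Kappa}(2).

\section{Related work}

The model (\ref{Eqn:Model}), the estimator and the identifiability class come from \cite{MN}. The subsequent paper \cite{MN2} proves consistency for zero entropy models under additive noise, again without rates. Lalley and Nobel \cite{LN} study the removal of additive noise from a trajectory. Finite sample bounds for learning from a trajectory, such as \cite{KVR}, concern prediction error. Horbelt and Timmer \cite{HT} observed, mainly numerically, that parameters of deterministic systems can be estimated faster than $n^{-1/2}$. We know of no earlier optimal rate or limit law for (\ref{Eqn:Model}), even for rotations.

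We rely on the renormalization theory of interval exchanges, due to Rauzy, Veech \cite{Veech82}, Masur \cite{Masur} and Zorich \cite{Zorich96}, and on the positivity and simplicity of the exponents, due to Forni \cite{Forni} and to Avila and Viana \cite{AV}. Charges are not new. They are a form of Forni's invariant distributions \cite{Forni} and of Bufetov's finitely additive measures \cite{Bufetov}, and they solve cohomological equations studied in \cite{MMY}. In particular, Lemma \ref{Lemma:Charges} is known. The deformation $x \mapsto x+\zeta\Phi(x)$ in our lower bound imitates the correspondence between invariant measures and length vectors \cite{Veech78}, and Bonahon \cite{Bonahon} similarly describes tangent vectors to measured laminations by H\"older distributions. The nearly periodic towers of Section \ref{Sect:Decoding} refine those of Veech \cite{Veech84}. Random affine lattices were used by Marklof \cite{Marklof} to describe the local statistics of rotations. Theorem \ref{Thm:Rotation} is a lattice analogue of the compound Poisson limits that occur in threshold models \cite{Chan}.

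\subsection{Organization of the rest of the paper}

Section \ref{Sect:Background} collects the facts that we need about interval exchanges. Theorems \ref{Thm:Ident} and \ref{Thm:Errors} are proved in Sections \ref{Sect:Decoding} and \ref{Sect:Correcting}. The three theorems on rates are proved in Section \ref{Sect:RateProofs}, and the limit law in Section \ref{Sect:RotationProof}.

\section{Definitions and background} \label{Sect:Background}

A general reference for this section is \cite{Yoccoz}. We call $\theta$ \emph{typical} if it has all the almost sure properties listed here. The letter $C$ denotes constants that may change from line to line.

\subsection{Orbits and words}

The map $R=R_\theta$ acts on the one-sided points $x^+$ and $x^-$ by taking limits. For almost every $\theta$ it is minimal, and no orbit of $\beta^\pm$, with $\beta$ a break point, returns to a break point (Keane's property \cite{Keane}). By unique ergodicity, all forward and backward one-sided orbits are equidistributed, uniformly in the starting point. Points on the orbits of break points are integer combinations of the $\theta_a$. Hence, for almost every $\theta$, these orbits avoid the given thresholds.

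\begin{lemma} \label{Lemma:Count}
Fix a permutation. Record, for each $j<n$, the side on which $R_{\theta'}^j u$ lies of each break point and of each of $k$ marked points. As $\theta'$, $u$ and the marked points vary, there are $O(n^{d(d+k)})$ different records.
\end{lemma}

\begin{proof}
By induction on $j$, the record is determined by the signs of the functions $u+\langle N,\Omega\theta'\rangle-x$, where $N \in \{0,\dots,n\}^d$ and $x$ is a break point or a marked point. These are $O(n^d)$ affine functions on a space of dimension $d+k$.
\end{proof}

\subsection{Rauzy--Veech induction}

Let $a_+$ be the letter of the last interval, and let $a_-$ be the letter whose image is last. One step of the induction removes the shorter of $I_{a_+}$ and $R(I_{a_-})$ from the domain and passes to the first return map, which again exchanges $d$ intervals. Its letter sequences are obtained by fusing each pair $a_-a_+$ into one letter, that of the shorter interval.

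After $m$ steps we have an exchange $R^{(m)}$ of an interval $I^{(m)}$, with subintervals $I_a^{(m)}$, lengths $\theta^{(m)}$ and return times $h^{(m)}$. The leftmost subinterval always has letter $1$. The break points of $R^{(m)}$ are the first visits to $I^{(m)}$ of the backward orbits of the break points of $R$. The intervals $R^jI_a^{(m)}$, $0 \leq j<h_a^{(m)}$, are the \emph{floors} of \emph{tower} $a$. The floors partition $[0,1)$, and these partitions refine one another as $m$ grows. A \emph{passage} is an orbit segment that climbs one tower from bottom to top.

The induction traces a path, starting at $\sigma$, in a finite strongly connected graph. Each finite path $\gamma$ has a non-negative matrix $B_\gamma \in SL(d,\Z)$ with positive diagonal, and these matrices multiply under concatenation. If $B^{(m)}$ is the matrix of the first $m$ steps, then its column $a$ counts the letters in a passage through tower $a$, and
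\[
\theta = B^{(m)}\theta^{(m)}, \qquad h^{(m)} = (B^{(m)})^T \mathbf{1}, \qquad \langle h^{(m)},\theta^{(m)} \rangle = 1 .
\]
In particular, the entries of $h^{(m)}$ have no common factor. The parameters that follow a given finite path form a convex set, on which the left-to-right order of the floors is constant. For typical $\theta$ these sets shrink to $\theta$. We fix a loop $\gamma_0$ at $\sigma$ whose matrix is positive.

\subsection{The Teichm\"uller flow} \label{Sect:Flow}

A zippered rectangle $\mathsf{z}$ consists of an exchange together with a vector $\tau$ from a certain open cone. For almost every $\mathsf{z}$ the path extends to the infinite past, and the height vector $-\Omega\tau$ lies in $B_\gamma^T\R_+^d$ for every final segment $\gamma$ of the past. The Teichm\"uller flow $g_t$ multiplies lengths by $e^t$ and heights by $e^{-t}$. On zippered rectangles of area one, modulo induction, it is ergodic for a finite invariant measure equivalent to Lebesgue measure \cite{Veech82,Yoccoz}. Thus every finite path occurs in almost every path with positive frequency in both directions of time.

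We attach to $\theta$ a random $\tau$ having a density. If $\theta$ is random, then flowing for a uniform random time gives an absolutely continuous law. Invariance therefore yields the following fact.
\begin{itemize}
\item[(T)] If $F$ is measurable, and bounded on bounded segments of almost every orbit, then $F(g_t\mathsf{z})$, $t \geq 0$, is bounded in probability.
\end{itemize}

For an integer $t$, \emph{level} $t$ is the first step with $|\theta^{(m)}| \leq e^{-t}$. We write $B_t$, $\theta^t$, $h^t$ for the data at level $t$, so that $e^{-t}/2 \leq |\theta^t| \leq e^{-t}$. Let $D_t$ be the least positive integer $D$ such that $\gamma_0$ occurs between levels $t-D$ and $t$, and also between levels $t$ and $t+D$. Put
\[
K_t = \sup_{r \in \Z} \bigl( D_r - |t-r|/10 \bigr) .
\]
The ergodic theorem gives $D_t=o(|t|)$. Hence $D_t \leq K_t=o(t)$ almost surely, and $K_t$ is bounded in probability by (T). Note also that $K_s \leq K_t+|t-s|/10$. Positivity of $B_{\gamma_0}$ gives $\theta_a^t \geq |\theta^{t+D_t}|$ and, when $t \geq D_t$, also $h_a^t \geq \max_{a'} h_{a'}^{t-D_t}$. Since $\langle h^t,\theta^t\rangle=1$, it follows that for all $t \geq 0$,
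\begin{equation} \label{Eqn:Sizes}
\theta_a^t \geq \tfrac12 e^{-t-D_t}, \qquad e^{t-D_t} \leq h_a^t \leq 2e^{t+D_t} .
\end{equation}

The cocycle $B_t^T$ has Lyapunov exponents $\chi_1 \geq \dots \geq \chi_d$ \cite{Zorich96}. Exactly $g$ of them are positive \cite{Forni}, these are distinct \cite{AV}, and $\chi_1=1$. Let $v_1=\theta,v_2,\dots,v_d$ be a basis adapted to the equivariant Oseledets splitting of the dual cocycle $B_t^{-1}$ at $\mathsf{z}$. Then, uniformly in the coefficients,
\begin{equation} \label{Eqn:Oseledets}
\Bigl| B_t^{-1} \sum_i c_iv_i \Bigr| = e^{o(t)} \max_i |c_i| e^{-\chi_i t} .
\end{equation}
We write $E_i$ for the span of $v_1,\dots,v_i$.

\subsection{Charges}

Given $v \in \R^d$, assign the mass $(B_t^{-1}v)_a$ to each floor of tower $a$ at level $t$. These assignments are consistent across levels. If $x$ is an endpoint of a floor, let $\Phi_v(x)$ be the mass of $[0,x)$.

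\begin{lemma} \label{Lemma:Charges}
Let $\theta$ be typical. If $x$ and $y$ are endpoints of floors of level $t' \geq t$, and $|x-y| \leq e^{-t}$, then
\begin{equation} \label{Eqn:Modulus}
|\Phi_v(y)-\Phi_v(x)| \leq C \sum_{r=t}^{t'} e^{D_r} |B_r^{-1}v| .
\end{equation}
If $i \leq g$ and $v \in E_i \setminus E_{i-1}$, then $\Phi_v$ extends to a charge with modulus of continuity $\delta^{\chi_i+o(1)}$. Every charge $\Phi$ equals $\Phi_v$, where $v_a$ is the mass of $I_a$, and satisfies
\begin{equation} \label{Eqn:Coboundary}
\Phi(Rx)-\Phi(x) = (\Omega v)_a \quad \text{for } x \in I_a .
\end{equation}
If $\Phi$ has positive exponent, then $v \in E_g$.
\end{lemma}

\begin{proof}
Fill the interval between $x$ and $y$ greedily with floors of levels $t,t+1,\dots,t'$. The floors of level $r$ that are used have total length at most $2e^{-r+1}$, so by (\ref{Eqn:Sizes}) there are at most $Ce^{D_r}$ of them. This proves (\ref{Eqn:Modulus}). Together with (\ref{Eqn:Oseledets}), it gives the continuous extension and the upper bound on the modulus. The masses of the floors give the lower bound.

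To check invariance, subdivide a floor into floors of a high level. All but at most $d$ of these, namely the top floors, are mapped to floors of equal mass. By continuity, the exceptional floors and their images have negligible mass.

Conversely, a charge gives equal mass to all floors of a tower, and these masses must be the entries of $B_t^{-1}v$. If the exponent is positive they decay exponentially, so $v \in E_g$. Equation (\ref{Eqn:Coboundary}) follows by adding up the masses to the left of $Rx$ and of $x$.
\end{proof}

\section{Decoding the labels} \label{Sect:Decoding}

In this section we prove Theorem \ref{Thm:Ident}. Discarding thresholds can only enlarge $[\theta]$, so we assume that there is a single threshold $b$. We will find steps at which most orbits repeat one long label word, and show that the cyclic shifts of this word are distinct.

Choose integers $C_0$ and $C_1$, depending only on $\gamma_0$, with the following properties. Immediately after an occurrence of $\gamma_0$, any two return times have ratio at most $C_0$. After two further copies of $\gamma_0$, every return time is at most $C_1$ times the smallest of those earlier return times. Put $Q=(2C_1)!$ and $\epsilon_0=1/(100C_0)$.

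\begin{lemma} \label{Lemma:Rigid}
There is an integer $M>4C_0$ such that every typical $\theta$ has infinitely many steps $m$, called \emph{rigid}, with the following properties.
\begin{enumerate}
\item The first $m$ steps end with $\gamma_0\gamma_0\gamma_0$, and $h_1^{(m)} \equiv 1 \pmod Q$.
\item We have $\theta_1^{(m)}>(1-\epsilon_0)|\theta^{(m)}|$. For each break point $x$ of $R^{(m)}$, the first $M$ points of the $R^{(m)}$-orbits of $x^+$ and $x^-$ have discrepancy less than $\epsilon_0$ in $I^{(m)}$.
\item If $N \in \Z^d$, $\|N\|_\infty \leq M$ and $\Omega N \neq 0$, then $\langle N,h^{(m)} \rangle \neq 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a typical $\bar\theta$ with $\bar\theta_1>1-\epsilon_0$. It satisfies (2) at step zero for some $M>4C_0$. By Keane's property, so do all nearby parameters. Hence (2) holds at any step that is followed by a sufficiently long initial segment $\gamma'$ of the path of $\bar\theta$.

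Next take a typical zippered rectangle whose past ends with $\gamma_0\gamma_0\gamma_0$. We may assume that its height vector $-\Omega\tau$ is orthogonal to no integer vector outside $\ker\Omega$. The past contains $\gamma_0$ infinitely often, and positive matrices contract the Hilbert metric. The cones $B_\gamma^T\R_+^d$ therefore shrink to the ray of $-\Omega\tau$ as $\gamma$ runs through longer final segments of the past. Fix a long such $\gamma$. Then (3) holds at any step preceded by $\gamma$.

Extend $\gamma$ backward and $\gamma'$ forward to loops at $\sigma$. Modulo $Q$, the matrices of loops at $\sigma$ form a finite group $\Gamma$. We build a single loop by treating the elements $A \in \Gamma$ in turn. If the loop built so far has matrix $A'$, we append $\delta\gamma\gamma'$, where the loop $\delta$ is chosen so that $AA'B_\delta B_\gamma$ is the identity modulo $Q$.

The finished loop occurs infinitely often in the path of $\theta$. At each occurrence, the preceding part of the path has some matrix $A \in \Gamma$. So there is a step $m$, preceded by $\gamma$ and followed by $\gamma'$, at which $B^{(m)}$ is the identity modulo $Q$. At this step $h^{(m)} \equiv \mathbf{1}$.
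\end{proof}

Consider a rigid step and write $h=h_1^{(m)}$. The threshold cuts at most one floor. Thus $I_1^{(m)}$ splits into at most two pieces, on each of which the label word of a passage is constant. If there are two pieces, their words differ in exactly one place. Call a passage \emph{regular} if it starts in one of these pieces and the next passage starts in the same piece. Call a point regular if it lies on a regular passage. Since $R^{(m)}$ translates $I_1^{(m)}$ by at most $\epsilon_0|\theta^{(m)}|$, the irregular passages start in two intervals of total length at most $3\epsilon_0|\theta^{(m)}|$. In particular, the irregular points have measure at most $3\epsilon_0C_0$.

\begin{lemma} \label{Lemma:Floor}
At every sufficiently late rigid step, two regular points whose next $h$ labels agree lie on the same floor.
\end{lemma}

\begin{proof}
The next $h$ labels of a regular point on floor $j$ form the $j$th cyclic shift of one of the two words above. These words contain different numbers of ones, so it suffices to show that neither is a proper power.

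Suppose that one of them equals $\mathsf{w}^r$, where $r \geq 2$ and $\mathsf{w}$ is not itself a power. Let $q=h/r$. As $r$ divides $h$ and $h \equiv 1 \pmod Q$, we have $r>2C_1$. Let $m'$ and $m''$ be the steps that follow the first and second of the three copies of $\gamma_0$. Then every return time at step $m'$ exceeds $2q$.

Decompose a passage with label word $\mathsf{w}^r$ into passages of step $m'$. Two of these that climb the same tower have labels differing in at most one place, so they agree on $q$ consecutive places. A block of length $q$ in $\mathsf{w}^r$ determines its own position modulo $q$. The two passages therefore start at congruent times.

Positivity of $B_{\gamma_0}$ gives $I^{(m'')} \subseteq I_1^{(m')}$. Hence all the passages of step $m''$ within our passage start at times divisible by $q$, and the last one ends at time $h$. By positivity again, they include every tower. So $q$ divides every entry of $h^{(m'')}$, and $q=1$. The labels are then constant for $h$ consecutive times, which contradicts equidistribution when $m$ is large.
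\end{proof}

\begin{lemma} \label{Lemma:Sides}
For every break point $\beta$, the forward label sequences of $\beta^-$ and $\beta^+$ are different.
\end{lemma}

\begin{proof}
Suppose first that $R^j\beta^-$ and $R^j\beta^+$ have the same position for some least $j \geq 1$. Our assumption on $\sigma$ gives $j \geq 2$. The common position is a discontinuity of $R^{-1}$, so $R^{j-1}\beta^+$ is a left endpoint, and $R^{j-1}\beta^-$ a right endpoint, of an exchanged interval. By Keane's property these points are $0^+$ and $1^-$, and their labels differ.

Now suppose that the positions differ for all $j \geq 1$, but that the labels always agree. At a late rigid step write $\beta=R^{j_0}x$, where $x$ is a break point of $R^{(m)}$ and $j_0<\max_a h_a^{(m)}$. Let $T=M\min_a h_a^{(m)}$, so that $\max_a h_a^{(m)}<T/4$. Before time $T$, each of the orbits of $x^\pm$ begins at most $M$ passages. By Lemma \ref{Lemma:Rigid}(2), at most $5\epsilon_0M$ of these are irregular, and they occupy at most $5\epsilon_0C_0T=T/20$ times. So at some time in $[T/2,T)$ both orbits are regular. By Lemma \ref{Lemma:Floor} they then lie on the same floor.

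It follows that the two orbits enter $I^{(m)}$ at a common time greater than $T/4>j_0$. Let $N^\pm$ count their passages through each tower before that time, and let $N=N^+-N^-$. Equality of the times gives $\langle N,h^{(m)}\rangle=0$. The positions differ by $\langle N,\Omega\theta^{(m)}\rangle$, which is not zero, so $\Omega N \neq 0$. This contradicts Lemma \ref{Lemma:Rigid}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Ident}]
Let $\theta$ be typical. The \emph{itinerary} of a one-sided point is its two-sided sequence of letters and labels. The itineraries form a compact set. Call two one-sided points equivalent if all their labels agree.

There is $\eta>0$ such that equivalent points at distance less than $\eta$ have the same letter. Otherwise we could pass to a limit and find a break point with $\beta^-$ equivalent to $\beta^+$, contrary to Lemma \ref{Lemma:Sides}. Equivalent points that once come within $\eta$ therefore keep the same distance and the same letters at all later times.

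Choose a late rigid step whose floors are shorter than $\eta$. By equidistribution, any two orbits are simultaneously regular at arbitrarily negative times. If they are equivalent, Lemma \ref{Lemma:Floor} puts them on the same floor at these times. So equivalent points have the same itinerary. By compactness, the letter at time zero is a function of the labels at times $|j| \leq \ell_0$, for some $\ell_0$.

The itineraries of length $\ell$ correspond to the intervals cut out by the preimages, of order less than $\ell$, of $b$ and the break points. There are exactly $d\ell+1$ of them for $\theta$, and at most $d\ell+1$ for any parameter. Each persists under small changes of the parameter, since it is realized by an orbit segment that avoids all endpoints. Thus all parameters near $\theta$ have the same itineraries of length $\ell$ as $\theta$. Taking $\ell=2\ell_0+1$ proves (1). We also obtain
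\begin{equation} \label{Eqn:Words}
\#\cL_\ell(\theta) \geq d(\ell-2\ell_0)+1 .
\end{equation}

We next show that, for almost every $\theta$, every $\theta^* \in [\theta]$ is typical. Choose parameters $\theta_\ell' \to \theta^*$ with $\cL_\ell(\theta_\ell') \supseteq \cL_\ell(\theta)$. By persistence we may take them to be typical. Suppose that $\theta_\ell'$ has a label word $\mathsf{w}$ of length $q \leq \ell$ that $\theta$ does not have. Follow an orbit of $\theta_\ell'$ from a word of $\cL_\ell(\theta)$ to the first occurrence of $\mathsf{w}$. The $\ell-q+1$ windows of length $\ell$ that contain this occurrence give distinct words outside $\cL_\ell(\theta)$. By (\ref{Eqn:Words}), $\ell-q+1 \leq 2d\ell_0$.

So for each fixed $q$ we have $\cL_q(\theta_\ell')=\cL_q(\theta)$ for large $\ell$. By unique ergodicity, the laws of the label processes of $\theta_\ell'$ converge to that of $\theta$. By (1), $\theta_a$ is the probability of a certain set of label words of length $2\ell_0+1$. Under $\theta_\ell'$, the probability of that set is an integer combination of $b$ and the entries of $\theta_\ell'$, with bounded coefficients. Passing to a subsequence, we obtain
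\[
\theta = A\theta^* + bN
\]
for an integer matrix $A$ and an integer vector $N$. There are countably many such maps, and each takes the non-typical part of $\Delta$ to a set of $(d-1)$-dimensional measure zero. If $\theta$ avoids these sets, then $\theta^*$ is typical.

For such $\theta$, local constancy of the words and minimality show that every member of $[\theta]$ has the same label words as $\theta$. Two members that lie in one neighborhood $V$ as in (1) then have the same letter words. By unique ergodicity they have the same letter frequencies, so they are equal. This proves (3). It also shows that the compact set $[\theta]$ is discrete, which proves (2).
\end{proof}

\section{Correcting the noise} \label{Sect:Correcting}

We first show that a long common itinerary forces a common path.

\begin{lemma} \label{Lemma:Compare}
There is a constant $C_2$ such that the following holds for typical $\theta$ and all large $s$. Suppose that orbits of $R_\theta$ and $R_{\theta'}$ have the same letters and labels on a time window of length at least $C_2e^{s+3K_s}$. Then:
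\begin{enumerate}
\item $\theta'$ follows the path of $\theta$ up to level $s$, and during the middle third of the window the orbits lie on corresponding floors of level $s$;
\item the $\theta'$-floor containing $b_i$ corresponds to the $\theta$-floor containing $b_i$, or to one of its two neighbors;
\item if $v=\theta'-\theta$ and $x_i$ is the left endpoint of the $\theta$-floor containing $b_i$, then $|B_s^{-1}v|$ and $|\Phi_v(x_i)|$ are at most $3e^{-s+K_s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A passage of level $s+D_s$ contains a passage through every tower of level $s$. By (\ref{Eqn:Sizes}) its length is at most $2e^{s+3K_s}$. So, for large $C_2$, the $\theta$-orbit climbs every tower of level $s$ during the middle third of the window. It then also climbs every tower of every earlier step.

We prove (1) by induction on the steps. Suppose that the paths agree for $m$ steps, and that the orbits make the same passages of step $m$ outside two margins, each shorter than a quarter of the window. If $\theta^{(m)}_{a_+}>\theta^{(m)}_{a_-}$, then a passage through tower $a_+$ of step $m+1$ is an occurrence of $a_+$ at step $m$ that is not preceded by $a_-$. Such an occurrence is possible for $\theta'$ only if it satisfies the same strict inequality. If instead $\theta^{(m)}_{a_+}<\theta^{(m)}_{a_-}$, we use an occurrence of $a_-$ that is not followed by $a_+$. In either case the paths agree for one more step. Fusing the pairs $a_-a_+$ gives the same passages of step $m+1$, except that each margin may grow by one passage of step $m$.

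It remains to bound the margins. Every step increases the sum of the entries of the matrix. The number of steps between levels $r-1$ and $r$ is therefore at most $|\theta^{r-1}|/\min_a\theta_a^r \leq Ce^{D_r}$. By (\ref{Eqn:Sizes}), each margin has length at most
\[
C\sum_{r=1}^s e^{r+2D_r} \leq Ce^{s+2K_s} .
\]
For large $C_2$ this completes the induction.

During the middle third, the $\theta$-orbit visits both neighbors of the floor containing $b_i$. At these times the $\theta'$-orbit lies on the corresponding floors and on the same side of $b_i$. Since the floors have the same order, (2) follows.

Finally, $B_s^{-1}\theta'$ is positive and has inner product one with $h^s$, so its norm is at most $e^{-s+K_s}$. The same is true of $B_s^{-1}\theta$. The $\theta'$-endpoint that corresponds to $x_i$ is $x_i+\Phi_v(x_i)$. Now (3) follows from (2).
\end{proof}

Say that a pair $(\theta',u) \in \Theta \times [0,1)$ is \emph{$H$-close} if its first $n$ labels differ from those of $(\theta,U)$ in at most $H$ places.

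\begin{lemma} \label{Lemma:Local}
There is an integer $C_3$ with the following property. Let $\theta$ be typical with $[\theta] \cap \Theta=\{\theta\}$, and let $n$ be large, depending on $\theta$. For $0 \leq H \leq (\log n)^2$ put
\[
t=\lfloor \log n \rfloor, \qquad s = t-\lceil 2\log(H+1)+5K_t \rceil - C_3 .
\]
Then every $H$-close pair satisfies the conclusions of Lemma \ref{Lemma:Compare} at level $s$. The $H$-close pairs produce at most $C((H+1)e^{K_t})^C$ different label words of length $n$.
\end{lemma}

\begin{proof}
Fix $H+1$ disjoint windows of length $\lfloor n/(H+1)\rfloor$. An $H$-close pair has no error on one of them. For each $\ell$, this window contains all the words of $\cL_\ell(\theta)$ once $n$ is large. By compactness and the assumption on $[\theta]$, all $H$-close parameters therefore lie in the neighborhood $V$ of Theorem \ref{Thm:Ident}(1) for large $n$. Hence the letters also agree on the window, apart from $\ell_0$ places at each end. Moreover,
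\[
s+3K_s \leq t-\tfrac{7}{10}(t-s)+3K_t \leq t-\log(H+1)-\tfrac{7}{10}C_3 .
\]
So Lemma \ref{Lemma:Compare} applies if $C_3$ is large.

To count the words, first choose the error-free window. It contains a time, depending only on $(\theta,U)$ and the window, at which the competing orbit begins a passage of level $s$. Next choose the floors that contain the thresholds, in at most $3^k$ ways. The points of the base lying under the thresholds are $k$ marked points for the induced exchange. By (\ref{Eqn:Sizes}), the competing orbit makes at most $e^{t+1-s+K_s}+2$ passages. All its labels are now determined by the record, in the sense of Lemma \ref{Lemma:Count}, of the induced orbit for that many steps before and after the chosen time. Lemma \ref{Lemma:Count} gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Errors}]
Condition on $(\theta,U)$ and consider a word that differs from the clean label word in $H$ places. Its risk minus that of the clean word is a sum of $H$ independent variables with values in $\{-1,0,1\}$, whose means are bounded below by a positive constant. By Hoeffding's inequality this difference is non-positive with probability at most $\rho^H$, for some $\rho<1$. Lemma \ref{Lemma:Count} and the Borel--Cantelli lemma now give, for every $\theta$,
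\begin{equation} \label{Eqn:Log}
H_n \leq C\log n \quad \text{for all large $n$, almost surely.}
\end{equation}
For large $n$, Lemma \ref{Lemma:Local} gives
\[
\P\bigl( H_0 \leq H_n \leq (\log n)^2 \mid \theta,\tau,U \bigr) \leq \sum_{H \geq H_0} C\bigl((H+1)e^{K_t}\bigr)^C\rho^H .
\]
As $K_t$ is bounded in probability, the theorem follows by taking $H_0$ large.
\end{proof}

\section{Proofs of the rate theorems} \label{Sect:RateProofs}

We begin with the lower bounds. Consider the set of all $(\theta',u) \in \Delta \times [0,1)$ that have the same first $n$ letters and labels as $(\theta,U)$. Let $\delta_n$ be the diameter of its projection to $\Delta$.

\begin{lemma} \label{Lemma:Convex}
If $\theta$ is random, then $\delta_n/|\tilde\theta_n-\theta|$ is bounded in probability for any estimates $\tilde\theta_n$ as in Theorem \ref{Thm:Rate}(2).
\end{lemma}

\begin{proof}
By absolute continuity we may take $\theta$ to be uniform on $\Delta$. Once the letters are fixed, the orbit is an affine function of $(\theta',u)$. The set above is therefore convex. Given the letters, the labels and the noise, $(\theta,U)$ is uniform on it.

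Choose a linear functional of $\theta'$, of norm one, whose range on this set has length $\delta_n$. The cones over a section, with vertices at the two ends of the range, are contained in the closure of the set. Comparing volumes shows that the functional has density at most $d/\delta_n$. Hence $\P(|\tilde\theta_n-\theta| \leq c\delta_n) \leq 2dc$ for every $c>0$.
\end{proof}

\begin{lemma} \label{Lemma:Deform}
Let $\theta$ be random. If $d \geq 3$, then $1/(n\delta_n)$ is bounded in probability. On the event $\kappa(\theta)>0$, so is $r_n/\delta_n$.
\end{lemma}

\begin{proof}
Let $u_j=R_\theta^jU$ and $0<\eta<1$. With probability at least $1-C\eta$, all the points $u_j$, $j<n$, are at distance at least $\eta/n$ from the break points, the thresholds, $0$ and $1$. We work on this event.

Suppose that $v \neq 0$ has coordinate sum zero and that $\Phi$ satisfies (\ref{Eqn:Coboundary}). For small $\zeta>0$ let
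\[
\theta'=\theta+\zeta v, \qquad u_j'=u_j+\zeta\Phi(u_j) .
\]
Then $u_{j+1}'=u_j'+(\Omega\theta')_a$, where $a$ is the letter of $u_j$. Suppose that each $u_j'$ lies on the same side of the new break points, the thresholds, $0$ and $1$ as $u_j$ does of the original ones. Then $(u_j')$ is an orbit of $R_{\theta'}$ with the same letters and labels, and $\delta_n \geq \zeta|v|$.

If $\kappa>0$, take $\Phi=\Phi_*$ and $v=v_*$. The map $x \mapsto x+\zeta\Phi_*(x)$ takes the break points of $\theta$ to those of $\theta'$. As $\Phi_*$ is invisible, it fixes the thresholds, $0$ and $1$. For any one of these points $x$,
\[
|\Phi_*(u_j)-\Phi_*(x)| \leq (1+n|u_j-x|)\,\omega_{\Phi_*}(1/n) \leq \frac{2|u_j-x|}{\eta r_n} .
\]
All sides are therefore preserved for $\zeta=\eta r_n/4$. Lebesgue measure is not invisible, so $\kappa<1$ and $r_n \to 0$. Thus $\theta' \in \Delta$ for large $n$, and the second claim follows.

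For the first claim it suffices to find any such $v$ with a bounded $\Phi$, since we may then take $\zeta$ to be a small multiple of $\eta/n$. If $g \geq 2$, take a non-zero H\"older charge of total mass zero. If $g=1$ and $d \geq 3$, take $N \neq 0$ in $\ker\Omega$ and let $c$ be its coordinate sum. Then $v=N-c\theta$ and $\Phi(x)=-cx$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Rate}]
By Lemma \ref{Lemma:Charges}, $r_n=n^{\kappa-1+o(1)}$ when $\kappa>0$. Part (2) therefore follows from Lemmas \ref{Lemma:Convex} and \ref{Lemma:Deform}.

For part (1), write $v=\hat\theta_n-\theta=\sum_ic_iv_i$. By (\ref{Eqn:Log}) we may apply Lemma \ref{Lemma:Local} with $H=H_n$, and then $s=(1-o(1))\log n$. Lemma \ref{Lemma:Compare}(3) and (\ref{Eqn:Oseledets}) give
\begin{equation} \label{Eqn:Coefficients}
|c_i| \leq n^{\chi_i-1+o(1)} \quad (1 \leq i \leq d), \qquad |\Phi_v(x_l)| \leq n^{-1+o(1)} \quad (1 \leq l \leq k+1).
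\end{equation}
Here we set $x_{k+1}=b_{k+1}=1$ and use $\Phi_v(1)=0$.

If $\kappa>0$, define $q$ by $\chi_q=\kappa$. Otherwise let $q=g$. Put $\kappa'=\chi_{q+1}^+$, and write $v=v'+v''$ with $v'=\sum_{i \leq q}c_iv_i$. Taking $t=0$ in (\ref{Eqn:Modulus}) gives
\[
|\Phi_{v_i}(x_l)| \leq n^{o(1)}\max(1,n^{-\chi_i}) .
\]
By (\ref{Eqn:Coefficients}), both $|v''|$ and $|\Phi_{v''}(x_l)|$ are therefore at most $n^{\kappa'-1+o(1)}$. Since $|x_l-b_l| \leq e^{-s}$, Lemma \ref{Lemma:Charges} also gives
\[
|\Phi_{v'}(b_l)-\Phi_{v'}(x_l)| \leq \sum_{i \leq q}|c_i|\,n^{-\chi_i+o(1)} \leq n^{-1+o(1)} .
\]
Combining these bounds, we find that $|\Phi_{v'}(b_l)| \leq n^{\kappa'-1+o(1)}$ for every $l$.

The linear map $v' \mapsto (\Phi_{v'}(b_l))_{l \leq k+1}$ on $E_q$ does not depend on $n$, and its kernel consists of the invisible charges in $E_q$. If $\kappa=0$ the kernel is trivial and $\kappa'=0$, so $|v| \leq n^{-1+o(1)}$. If $\kappa>0$ the kernel meets $E_{q-1}$ trivially, so it is the line $\R v_*$. In this case
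\begin{equation} \label{Eqn:Line}
\operatorname{dist}(v,\R v_*) \leq n^{\kappa'-1+o(1)}, \qquad \kappa'<\kappa .
\end{equation}
The coefficient of $v_q$ in $v_*$ is not zero. Hence, for a constant $A$ depending only on $\mathsf{z}$ and the quantizer,
\begin{equation} \label{Eqn:Leading}
|v| \leq A|c_q|+n^{\kappa'-1+o(1)} .
\end{equation}
By (\ref{Eqn:Coefficients}), the right side is at most $n^{\kappa-1+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Order}]
The lower bound follows from Lemmas \ref{Lemma:Convex} and \ref{Lemma:Deform}. Together with (\ref{Eqn:Line}), it gives the statement about the angle.

For the upper bound we keep the notation of the preceding proof. By Theorem \ref{Thm:Errors}, $t-s$ and $K_s$ are bounded in probability. By (\ref{Eqn:Sizes}), so is the unimodular matrix $B_s^{-1}B_t$, and hence so is its inverse. Lemma \ref{Lemma:Compare}(3) now gives $|B_t^{-1}v|=O_P(1/n)$. The projections of the Oseledets splitting at $g_t\mathsf{z}$ are bounded in probability by (T). Therefore
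\[
|c_q|\,|B_t^{-1}v_q| = O_P(1/n) .
\]

On the other hand, (\ref{Eqn:Modulus}) gives
\[
\frac{\omega_{\Phi_{v_q}}(1/n)}{|B_t^{-1}v_q|} \leq C\sum_{r \geq t} e^{D_r}\frac{|B_r^{-1}v_q|}{|B_t^{-1}v_q|} .
\]
For each of the finitely many values of $q$, the right side is a fixed function of $g_t\mathsf{z}$, which is finite because $\chi_q>0$. By (T) it is bounded in probability. The charge $\Phi_*$ is a multiple of $\Phi_{v_q}$ plus a charge of larger exponent, so $\omega_{\Phi_*}(1/n)=O_P(|B_t^{-1}v_q|)$. It follows that $|c_q|=O_P(r_n)$, and (\ref{Eqn:Leading}) completes the proof.
\end{proof}

The computation of $\kappa$ rests on one further lemma.

\begin{lemma} \label{Lemma:Level}
For typical $\theta$, every level set of a non-zero charge has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Suppose that $\Phi=\Phi_v$ has a level set of positive measure. By ergodicity and (\ref{Eqn:Coboundary}), $\Phi$ takes only countably many values off a null set. Fix a small $\eta>0$, and call a floor \emph{flat} if $\Phi$ is constant on all but a fraction $\eta$ of it. By martingale convergence, the total length of the flat floors of step $m$ tends to one. By (\ref{Eqn:Coboundary}), if one floor of a tower is flat, then all of its floors are flat.

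Take a late step $m$ that is preceded by $\gamma_0$ and followed by $\gamma_0\gamma_0$. The measure of tower $1$ is then bounded below in terms of $\gamma_0$, so $I_1^{(m)}$ is flat. Let $m'$ be the step that follows the next copy of $\gamma_0$. Then $I^{(m')} \subseteq I_1^{(m)}$, and each $I_a^{(m')}$ occupies a fraction of $I_1^{(m)}$ that is bounded below in terms of $\gamma_0$. If $\eta$ is small, each $I_a^{(m')}$ therefore contains a point $x$ with $\Phi(R^{(m')}x)=\Phi(x)$.

By (\ref{Eqn:Coboundary}), this says that $\Omega v$ is orthogonal to every column of $B^{(m')}$. Hence $\Omega v=0$ and $\Phi \circ R=\Phi$. Minimality and continuity give $\Phi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Kappa}]
The charges from $E_1$ are the multiples of Lebesgue measure, so $\kappa \leq \chi_2^+$. Invisibility imposes $k+1$ linear conditions. If $k+2 \leq g$, they have a non-zero solution in $E_{k+2}$. This proves (1).

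Let $W$ be the space of charges from $E_{\min(k+1,g)}$ that have total mass zero. Its dimension is at most $k$. By Lemma \ref{Lemma:Level}, evaluation at almost every point is a non-zero functional on any given non-zero subspace of $W$. Choosing the thresholds one at a time, we see that for almost every choice no non-zero element of $W$ vanishes at all of them. Thus $\kappa \leq \chi_{k+2}^+$, which proves (2).

If $\sigma(a)=d+1-a$, then the reflection $x \mapsto 1-x$ conjugates $R$ to $R^{-1}$ and takes $I_a$ to $R(I_a)$, up to endpoints. The reflection of a charge is therefore a charge that gives the same masses to $I_1,\dots,I_d$. By Lemma \ref{Lemma:Charges} the two charges are equal, so $\Phi(1/2)=\Phi(1)/2$. Every charge of total mass zero is thus invisible. If $g \geq 2$, the space $E_2$ contains a non-zero charge of this kind, and (3) follows.
\end{proof}

\section{The limit law for rotations} \label{Sect:RotationProof}

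\begin{proof}[Proof of Theorem \ref{Thm:Rotation}]
The label changes with frequency $2\alpha$, so $[0,1/2]$ is identifiable. Put $x_j=2U+2j\alpha$. The clean label at time $j$ is $\lfloor x_j\rfloor$ modulo $2$. Consider the affine lattice
\[
\Lambda_n=\bigl\{ (j/n,\ n(m-x_j)) : j,m \in \Z \bigr\} .
\]
Its linear part is a random point of an expanding horocycle, and so converges in law to a Haar distributed lattice (see \cite{Marklof}). After a further horizontal shift that is uniform on $[0,1/n)$, its translation part is exactly uniform given $\alpha$. Hence $\Lambda_n$ converges in law to $\Lambda$.

Parametrize competing pairs by
\[
2u=2U+y/n, \qquad 2\alpha'=2\alpha+z/n^2,
\]
and let $x_j'=2u+2j\alpha'$. Suppose that $(y,z)$ lies in a fixed bounded set and that $n$ is large. Then the label at time $j$ changes exactly when $(y,z)$ catches a point of $\Lambda_n$ with first coordinate $j/n$. Such a change adds $1-2\varepsilon_j$ to the risk. The excess risk $G_n(y,z)$ is therefore given by the same formula as $G$, with $\Lambda_n$ in place of $\Lambda$.

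By the Skorokhod representation, we may assume that $\Lambda_n=A_n\Lambda$ for affine maps $A_n$ tending to the identity, and that the signs of corresponding points eventually agree on each bounded set. Almost surely, $\Lambda$ has no point on the lines $w_2=0$, $w_1=0$ or $w_1=1$. The action of $A_n$ on the lines $w_2=y+zw_1$ defines changes of coordinates $\psi_n$ in the $(y,z)$-plane that tend to the identity on bounded sets. On each bounded set,
\begin{equation} \label{Eqn:Same}
G_n \circ \psi_n = G \quad \text{for all large } n .
\end{equation}

We now show that the good fits stay bounded. By Theorem \ref{Thm:Errors}, if $H$ is large, then with high probability every good fit has correct labels on one of $H+1$ fixed windows of length $\lfloor n/(H+1)\rfloor$. On that window, $\lfloor x_j'\rfloor-\lfloor x_j\rfloor$ is even. It changes by at most one at each time, so it is constant. After changing $u$ by an integer it is zero. Then $(y,z)$ catches no point of $\Lambda_n$ over the window.

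If $(y,z)$ is large, then $y+zw_1$ is large and of constant sign over the first or the last quarter of the window. Almost surely, every open vertical strip contains points of $\Lambda$ on both sides of the axis. So, with high probability, a sufficiently large $(y,z)$ catches a point of $\Lambda_n$ over each window. The set of good fits is therefore bounded in probability.

By (\ref{Eqn:Same}), it follows that the set $\{G \leq 0\}$ is almost surely bounded. It contains the origin, and $G$ takes finitely many values on it, so the minimum is attained. A second application of (\ref{Eqn:Same}) gives the convergence of the sets of minimizers.

Finally, on the event considered in the proof of Lemma \ref{Lemma:Deform}, changing $\alpha$ by less than $\eta/(2n^2)$ changes none of the first $n$ letters or labels. So $n^{-2}/\delta_n$ is bounded in probability, and Lemma \ref{Lemma:Convex} gives the lower bound.
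\end{proof}

\begin{thebibliography}{99}

\bibitem{AV} A. Avila and M. Viana. Simplicity of Lyapunov spectra: proof of the Zorich--Kontsevich conjecture. \emph{Acta Math.} 198 (2007), 1--56.

\bibitem{Bainbridge} M. Bainbridge. Euler characteristics of Teichm\"uller curves in genus two. \emph{Geom. Topol.} 11 (2007), 1887--2073.

\bibitem{Bonahon} F. Bonahon. Geodesic laminations with transverse H\"older distributions. \emph{Ann. Sci. \'Ecole Norm. Sup.} 30 (1997), 205--240.

\bibitem{Bufetov} A. I. Bufetov. Limit theorems for translation flows. \emph{Ann. of Math.} 179 (2014), 431--499.

\bibitem{Chan} K. S. Chan. Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. \emph{Ann. Statist.} 21 (1993), 520--533.

\bibitem{EKMZ} A. Eskin, M. Kontsevich, M. M\"oller and A. Zorich. Lower bounds for Lyapunov exponents of flat bundles on curves. \emph{Geom. Topol.} 22 (2018), 2299--2338.

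\bibitem{Forni} G. Forni. Deviation of ergodic averages for area-preserving flows on surfaces of higher genus. \emph{Ann. of Math.} 155 (2002), 1--103.

\bibitem{HT} W. Horbelt and J. Timmer. Asymptotic scaling laws for precision of parameter estimates in dynamical systems. \emph{Phys. Lett. A} 310 (2003), 269--280.

\bibitem{KVR} O. Kachaiev, S. Villa and L. Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399 (2026).

\bibitem{Keane} M. Keane. Interval exchange transformations. \emph{Math. Z.} 141 (1975), 25--31.

\bibitem{LN} S. P. Lalley and A. B. Nobel. Denoising deterministic time series. \emph{Dyn. Partial Differ. Equ.} 3 (2006), 259--279.

\bibitem{Marklof} J. Marklof. The $n$-point correlations between values of a linear form. \emph{Ergodic Theory Dynam. Systems} 20 (2000), 1127--1172.

\bibitem{MMY} S. Marmi, P. Moussa and J.-C. Yoccoz. The cohomological equation for Roth-type interval exchange maps. \emph{J. Amer. Math. Soc.} 18 (2005), 823--872.

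\bibitem{Masur} H. Masur. Interval exchange transformations and measured foliations. \emph{Ann. of Math.} 115 (1982), 169--200.

\bibitem{MN} K. McGoff and A. B. Nobel. Variational analysis of inference from dynamical systems. arXiv:1601.05033 (2016).

\bibitem{MN2} K. McGoff and A. B. Nobel. Empirical risk minimization and complexity of dynamical models. \emph{Ann. Statist.} 48 (2020), 2031--2054.

\bibitem{Veech78} W. A. Veech. Interval exchange transformations. \emph{J. Analyse Math.} 33 (1978), 222--272.

\bibitem{Veech82} W. A. Veech. Gauss measures for transformations on the space of interval exchange maps. \emph{Ann. of Math.} 115 (1982), 201--242.

\bibitem{Veech84} W. A. Veech. The metric theory of interval exchange transformations I. Generic spectral properties. \emph{Amer. J. Math.} 106 (1984), 1331--1359.

\bibitem{Yoccoz} J.-C. Yoccoz. Interval exchange maps and translation surfaces. In \emph{Homogeneous flows, moduli spaces and arithmetic}, Clay Math. Proc. 10 (2010), 1--69.

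\bibitem{Zorich96} A. Zorich. Finite Gauss measure on the space of interval exchange transformations. Lyapunov exponents. \emph{Ann. Inst. Fourier} 46 (1996), 325--370.

\bibitem{Zorich97} A. Zorich. Deviation for interval exchange transformations. \emph{Ergodic Theory Dynam. Systems} 17 (1997), 1477--1499.

\end{thebibliography}

\end{document}
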